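# The price of one score matrix: limits on ranking both regulators and targets in Gene Regulatory Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods that reconstruct a Gene Regulatory Network (GRN) usually return one matrix of confidence scores. Its rows rank the Transcription Factors (TFs) that may regulate a gene, and its columns rank the genes that a TF may regulate. Wang et al. evaluate their method NetREX-CF by the average percentile rank of the true edges in each direction. It leads in the first direction, but a plain sum of prior networks beats it in the second. We ask how far any method can improve both scores at once.

We describe what the data leave unknown by a distribution over networks, and we let the method know this distribution and randomize. We construct distributions on which the fractions of the attainable improvement over random guessing, in the two directions, sum to at most one. A sum of one is always achievable. Our main result gives the worst-case exchange rate between the directions. As $\varepsilon\to0$, staying within a factor $1+\varepsilon$ of the best expected rank in one direction costs a factor $(\kappa+o(1))/\varepsilon$ in the other, where $\kappa=\min_{\ell>0}e^{\ell}(1-e^{-\ell})^3/\ell^3=0.5957\ldots$ A rounding algorithm attains this constant, and a cyclic integral inequality shows that it cannot be lowered.

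Furthermore, when a matrix that is optimal in both directions does exist, Collaborative Filtering may need many features to represent it. We give examples with $n$ genes in which exact optimality needs at most 3 hidden features in one direction, at most 6 in the other, and at least $\sqrt n-1$ in both.

## 1 Introduction

A reconstructed GRN is used to answer two questions: which TFs regulate a given gene, and which genes does a given TF regulate? NetREX-CF, introduced by Wang et al. [1], answers both from one matrix. It combines Collaborative Filtering (CF) with a model of gene expression, learns feature vectors $x_i$ for genes and $y_j$ for TFs, and scores each edge by $x_i^Ty_j$.

Wang et al. measure the answers by two average percentile ranks, of the kind used for recommendation systems [2]. Lower values are better. In yeast, NetREX-CF scores 17.8% gene-wise and 23.2% TF-wise. The baseline PriorSum scores 30.1% and 22.2%. It is natural to hope that a better model, or a better optimizer, would reach the limit set by the data on both tasks.

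Earlier theory does not settle this. Dembczyński et al. [3] showed that weighted marginal probabilities give the optimal ranking in one direction. Wu and Zhou [4] observed that a predictor separating true from false entries in every row and column is optimal in both directions, but uncertain data rule out such a predictor. Lukasik et al. [5] studied a single ranking judged by several labels.

The closest quantitative results come from scheduling with two objectives [6]. For one list of jobs, Angel et al. [7] approximate the total and the weighted completion time within factors $1+\varepsilon$ and $1+1/\varepsilon$, and give lower bounds. Our setting differs because a row and a column share only one entry. The two tasks never compare the same pair of edges, so a conflict has to pass through a cycle of rows and columns.

In this work, we show that such cycles impose limits that no method can avoid, and we determine their size. They arise when the data suggest that a group of genes or TFs contains a hub without identifying the hub. We also find a separate limit for CF. For a known binary network, one extra feature turns perfect row rankings into perfect rankings in both directions [9]. For graded edge probabilities, the dimension needed for one direction is essentially the monotone rank [10]. We show that the dimension needed for both is not bounded by any function of the two one-directional dimensions.

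Mathematically, the main lower bound reduces to a sharp inequality for three increasing functions. The matching algorithm uses randomly shifted geometric grids, a standard device in scheduling [8], with an independent shift for every gene.

## 2 Two-Sided Ranking - Problem Overview

There are $n$ genes and $m$ TFs, and we call a gene-TF pair a *cell*. The gold standard is a nonzero matrix $I\in\{0,1\}^{n\times m}$, and a method outputs $G\in\mathbb R^{n\times m}$. Let $\chi(s)$ equal $1$, $\frac12$ or $0$ when $s$ is positive, zero or negative. The percentile ranks of a cell are

$$r^g_{ij}=\frac1m\sum_{j'}\chi(G_{ij'}-G_{ij}),\qquad r^t_{ij}=\frac1n\sum_{i'}\chi(G_{i'j}-G_{ij}). \tag{1}$$

Thus the $p$th TF in a row has rank $(p-\frac12)/m$, and ties count as if broken at random. Wang et al. give the top entry rank 0, which moves the ranks by at most $1/(2m)$ and $1/(2n)$. We use (1) throughout.

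As in [1], the gene-wise score averages $r^g_{ij}$ over the true regulators of gene $i$, and then over the $n_I$ genes that have a regulator. The TF-wise score is symmetric, with $m_I$ the number of TFs that have a target.

Given the data, $I$ has some distribution, which we call the *posterior*. We allow $G$ to depend on the posterior in any way, and on randomness independent of $I$. With $0/0=0$, define the weights

$$u_{ij}=\mathbb E\,\frac{I_{ij}}{n_I\sum_{j'}I_{ij'}},\qquad v_{ij}=\mathbb E\,\frac{I_{ij}}{m_I\sum_{i'}I_{i'j}}. \tag{2}$$

Each of the two weight matrices sums to one, and the expected scores are

$$R^g(G)=\sum_{ij}u_{ij}\,\mathbb E\,r^g_{ij},\qquad R^t(G)=\sum_{ij}v_{ij}\,\mathbb E\,r^t_{ij}. \tag{3}$$

Random guessing scores $\frac12$. Let $\rho^g$ and $\rho^t$ be the minima of $R^g$ and $R^t$, each taken separately. They are attained at $G=u$ and $G=v$. Indeed, collecting the two terms of each pair of cells in a row gives, as in [3],

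$$R^g(G)-\rho^g=\frac1m\sum_i\sum_{j,j'}(u_{ij}-u_{ij'})_+\,\mathbb E\,\chi(G_{ij'}-G_{ij}), \tag{4}$$

and likewise for columns.

If all degrees are known, then $u$ and $v$ are row and column rescalings of the matrix of edge probabilities. That matrix is then optimal for both tasks. Any conflict therefore comes from uncertain degrees.

## 3 Theoretical Results

Our first result shows that the two tasks can compete completely.

**Theorem 1.** *(a) For every posterior and every $\alpha\in[0,1]$, some random $G$ satisfies*

$$\tfrac12-R^g(G)=\alpha\left(\tfrac12-\rho^g\right),\qquad \tfrac12-R^t(G)=(1-\alpha)\left(\tfrac12-\rho^t\right).$$

*(b) For every $N\ge2$ there is a posterior with $n=m=2N$ and $\frac12-\rho^g=\frac12-\rho^t=\Gamma:=\frac{N-1}{4(N+1)}$, on which every $G$ satisfies*

$$\left(\tfrac12-R^g(G)\right)+\left(\tfrac12-R^t(G)\right)\le\Gamma .$$

For large $N$, each task alone admits a score near 25%, but no method scores below 37.5% on both. A method that is optimal on one task is no better than random guessing on the other.

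Next we measure the loss as a ratio, which is more informative when the scores are small. Let $\Pi(\varepsilon)$ be the infimum of all $b$ with the following property: for all $n,m$ and every posterior, some random $G$ satisfies

$$R^g(G)\le(1+\varepsilon)\rho^g\quad\text{and}\quad R^t(G)\le b\,\rho^t. \tag{5}$$

Put

$$\mu(\ell)=\frac{1-e^{-\ell}}{\ell},\qquad \kappa=\min_{\ell>0}e^{\ell}\mu(\ell)^3=0.5957\ldots$$

**Theorem 2.** *For every $\varepsilon>0$,*

$$\max\left\{1+\frac1{4\varepsilon},\ \frac{\kappa}{\varepsilon}\Big(1-4(\varepsilon/\kappa)^{1/3}\Big)\right\}\le\Pi(\varepsilon)\le\frac\kappa\varepsilon+\frac32 .$$

*In particular, $\varepsilon\,\Pi(\varepsilon)\to\kappa$ as $\varepsilon\to0$. The best common factor that can be guaranteed for both tasks lies between $1.5$ and $1.873$.*

In the examples behind these lower bounds, $\rho^g$ and $\rho^t$ both tend to zero. The loss therefore persists when the data almost solve each task separately.

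Theorems 1 and 2 allow arbitrary matrices. Our last result concerns CF matrices, $G_{ij}=x_i^Ty_j$ with $x_i,y_j$ in the unit ball of $\mathbb R^h$.

**Theorem 3.** *For every even $k\ge4$ there is a posterior with $n=k^2$ genes and $m=k^2+k$ TFs such that:*

1. *a CF matrix with $h=3$ attains $\rho^g$, and a CF matrix with $h=6$ attains $\rho^t$;*
2. *some matrix attains both $\rho^g$ and $\rho^t$, but every such matrix has rank at least $k-1$.*

The consensus step of NetREX-CF averages several CF matrices. An average of $T$ of them has rank at most $Th$, so it can be exactly optimal on both tasks here only if $Th\ge\sqrt n-1$.

## 4 Method Details

We first describe the posteriors behind Theorems 1 and 2, and then the algorithm. The lower bounds of Theorem 2 are completed in Supplementary Materials A and B. Theorem 3 is proved in Supplementary Material C.

### 4.1 The Hub Model

**Two modules.** Real numbers cannot decrease all the way around a cycle. Hence, for any $g_1,\dots,g_4$ and $g_5=g_1$,

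$$\sum_{k=1}^4\chi(g_{k+1}-g_k)\ge1. \tag{6}$$

*Proof of Theorem 1.* (a) Let $\pi$ be a uniformly random permutation of $\{1,\dots,n\}$. The matrix $G_{ij}=2\pi(i)+u_{ij}$ orders every row optimally and every column uniformly at random. Use it with probability $\alpha$, and otherwise use the symmetric construction for $v$.

(b) Take two modules, each with $N$ genes and $N$ TFs. In each module choose one hub gene and one hub TF, uniformly and independently. The hub TF regulates all genes of its own module. The hub gene is regulated by all TFs of the other module. There are no other edges.

Call a cell *red* if its gene and TF lie in the same module, and *blue* otherwise. A hub gene has $N+1$ regulators, and every other gene has one. By (2),

$$u_{\rm red}=v_{\rm blue}=\frac1{2N(N+1)},\qquad u_{\rm blue}=v_{\rm red}=\frac1{2N^2(N+1)} .$$

So rows prefer red cells and columns prefer blue cells.

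Let $P$ be the mean of $\chi(G_{\rm blue}-G_{\rm red})$ over the $2N^3$ red-blue pairs that share a row. Let $Q$ be the mean of $\chi(G_{\rm red}-G_{\rm blue})$ over those that share a column. By (4), $R^g-\rho^g=2\Gamma P$ and $R^t-\rho^t=2\Gamma Q$. Taking $G$ constant shows that $\rho^g=\rho^t=\frac12-\Gamma$.

Now choose a gene and a TF at random from each module. Their four cells form a cycle with alternating colours, and averaging (6) gives $2P+2Q\ge1$. The two improvements over random guessing sum to $2\Gamma-2\Gamma(P+Q)\le\Gamma$. □

**Many modules.** Hubs let us prescribe $u$ and $v$ almost independently. Call two nonnegative $n_0\times n_0$ matrices $u,v$ *balanced* if every row of $u$ and every column of $v$ sums to $1/n_0$. Define their scores by (3), whether or not they come from a posterior.

**Lemma 1.** *If $b>\Pi(\varepsilon)$, then every balanced pair $u,v$ admits a random matrix satisfying (5).*

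*Proof.* Replace each row by a group of $N$ genes and each column by a group of $N$ TFs. Choose a uniformly random hub in every group. Each gene in group $i$ picks TF group $j$ with probability $n_0u_{ij}$ and is regulated by its hub. Each TF in group $j$ picks gene group $i$ with probability $n_0v_{ij}$ and regulates its hub. All choices are independent. This defines a posterior.

Every gene has a regulator, and a gene that is not a hub has only the one it picked. Hubs form a fraction $1/N$ of the genes. So the expected gene-wise score of any $G$ is within $1/N$ of $\sum_{ij}u_{ij}\bar r_{ij}$, where $\bar r_{ij}$ is the mean of $r^g$ over block $(i,j)$.

Let $G^0$ be the submatrix of $G$ on one random representative of each group. By (1), $\mathbb E\,r^g_{ij}(G^0)=\bar r_{ij}$, since comparisons inside a group average to $\frac12$. The same argument applies to columns. Hence both scores of $G^0$ for the pair $u,v$ are within $1/N$ of the scores of $G$.

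Every $n_0\times n_0$ matrix arises as $G^0$ from a block-constant $G$, so the optimal values are also within $1/N$. Apply (5) to the posterior and let $N\to\infty$. The score pairs attainable for $u,v$ form the convex hull of a finite set, so the limiting bounds are attained. □

**Many scales.** The hard weights for Theorem 2 follow a power law. Let $K$ be a power of two, and put $q=2K$ and $L=\ln(K+1)$. Name the elements of the field $\mathbb F_q$ "red $z$" and "blue $z$", for $z=1,\dots,K$. For $D\ge0$, index rows and columns by $\mathbb F_q^{D+1}$, and give cell $(i,j)$ the *type*

$$\tau(i,j)=i_0+j_0+i_1j_1+\dots+i_Dj_D .$$

There are $n_0=q^{D+1}$ rows. Every row and every column contains $d=q^D$ cells of each type.

Let $p_z=\frac1{z(z+1)}$. A red-$z$ cell has $(u,v)=(p_z,0)$, and a blue-$z$ cell has $(u,v)=(0,p_z)$. After normalization this pair is balanced.

For a matrix without ties, $R^g$ is a fixed multiple of

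$$\mathcal R=\frac1{n_0d^2}\sum_{c\text{ red}}p_{z(c)}\left(\text{position of }c\text{ in its row}-\tfrac12\right).$$

Define $\mathcal C$ in the same way from the blue cells and the columns. For ties and random matrices, take expectations. Both quantities have minimum

$$\mathcal R^*=\sum_{z=1}^Kp_z\left(z-\tfrac12\right)=L+O(1),$$

which corresponds to $\rho^g=\rho^t=O(L/K)$. By Lemma 1, if $b>\Pi(\varepsilon)$, then for all $K$ and $D$ some random matrix satisfies

$$\mathcal R\le(1+\varepsilon)\mathcal R^*,\qquad \mathcal C\le b\,\mathcal R^*. \tag{7}$$

### 4.2 The Staggered Rounding Algorithm

The algorithm gives each cell a priority based on the weight waiting behind it in its row and column. It then rounds the priorities, so that each gene can sort whole batches of cells as it prefers. The batches of different genes are staggered, which limits the damage to the columns.

**Algorithm 1.** Input: weights $u,v$ and parameters $\lambda,\ell>0$. All random draws are independent.

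1. In each row, fix a *preferred order* by nonincreasing $u$. Let $a_c$ be the total $u$-weight after cell $c$ in this order. Draw $\xi_c$ uniformly from $[a_c,a_c+u_c]$.
2. Draw $\zeta_c$ in the same way, using $v$ and the column of $c$.
3. For each gene $i$, draw $\phi_i$ uniformly from $[0,1)$. Let $\lceil s\rceil_i$ be $s$ rounded up to the grid $\{e^{\ell(k+\phi_i)}:k\in\mathbb Z\}$, with $\lceil0\rceil_i=0$.
4. Give cell $c$ in row $i$ the level $T_c=\lceil\max(\lambda\xi_c,\zeta_c)\rceil_i$.
5. Rank all cells by decreasing level. Break ties by row index, and then by the preferred order. Output any $G$ with this ranking.

**Proposition 1.** *Let $\mu=\mu(\ell)$ and $\lambda=\mu n\rho^t/(\varepsilon m\rho^g)$. Algorithm 1 satisfies (5) with $b=e^\ell\mu^2+e^\ell\mu^3/\varepsilon$.*

*Proof.* For a ranking without ties, $mR^g$ is the sum over all cells $c$ of $u_c/2$ plus the $u$-weight ranked after $c$ in its row. Consequently $\sum_c\mathbb E\xi_c=m\rho^g$, and similarly $\sum_c\mathbb E\zeta_c=n\rho^t$.

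The intervals of a row in step 1 tile an interval starting at zero, and likewise for a column in step 2. So for every row, every column and every $s\ge0$,

$$\sum_{c'\text{ in the row}}u_{c'}\Pr[\xi_{c'}\le s]\le s,\qquad\sum_{c'\text{ in the column}}v_{c'}\Pr[\zeta_{c'}\le s]\le s. \tag{8}$$

For fixed $s$, the variable $\lceil s\rceil_i$ has the law of $se^{\ell U}$, with $U$ uniform on $[0,1]$. Note that $\mathbb Ee^{-\ell U}=\mu$ and $\mathbb Ee^{\ell U}=e^\ell\mu$.

*Rows.* Fix $c$ in row $i$. The term $u_c/2$ and the cells after $c$ in the preferred order contribute at most $\mathbb E\xi_c$.

Suppose that $c'$ precedes $c$ in the preferred order but is ranked after it. Then $\xi_{c'}\ge\xi_c$ and $T_{c'}<T_c$. This forces $T_c=\lceil\zeta_c\rceil_i$, and hence $\lambda\xi_{c'}\le e^{-\ell}\lceil\zeta_c\rceil_i$. By independence and (8), the expected weight of these cells $c'$ is at most $\mu\,\mathbb E\zeta_c/\lambda$. Summing over $c$ gives

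$$mR^g\le m\rho^g+\mu n\rho^t/\lambda=(1+\varepsilon)m\rho^g .$$

*Columns.* The levels in a column are independent. If $T'$ is an independent copy of $T$, then

$$nR^t\le\sum_c\ \sum_{c'\text{ in the column of }c}v_{c'}\Pr[T'_{c'}\le T_c],$$

because the probability is at least $\frac12$ when $c'=c$. The level $T'_{c'}$ stochastically dominates $\zeta_{c'}e^{\ell U}$, with $U$ independent of $\zeta_{c'}$. By (8), the inner sum is at most

$$\mu\,\mathbb ET_c\le e^\ell\mu^2\left(\lambda\,\mathbb E\xi_c+\mathbb E\zeta_c\right).$$

Therefore $nR^t\le e^\ell\mu^2(\lambda m\rho^g+n\rho^t)=b\,n\rho^t$. □

The choices of $\ell$ in Supplementary Material D give the upper bounds of Theorem 2.

## 5 Conclusions

Predicting regulators and predicting targets are distinct decision problems. One score matrix cannot always solve both, even with exact inference. In the worst case, near-optimality on one task costs a factor asymptotic to $\kappa/\varepsilon$ on the other. All of our lower bounds disappear if a method reports one matrix for each direction.

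These are worst-case results, and they do not show that the yeast data of [1] contain such a conflict. Theorem 3 concerns exact optimality only. We have also not determined the best common factor, which remains between $1.5$ and $1.873$.

# Supplementary Materials

Section A proves the inequality that produces $\kappa$. Section B proves the lower bounds of Theorem 2, Section C proves Theorem 3, and Section D selects the parameter of Algorithm 1.

## A Preliminary: A Cyclic Inequality

**Lemma 2.** *Let $X,Y,Z$ be positive, nondecreasing Lipschitz functions on a compact interval, each growing by the same factor $e^L>1$. Then*

$$\int\frac{dX}{Z}\cdot\int\frac{dY}{X}\cdot\int\frac{dZ}{Y}\ \ge\ \kappa L^3 .$$

*Proof.* Multiplying $X,Y,Z$ by suitable constants makes the three integrals equal and preserves their product. So it suffices to show that their sum, which we call the *cost*, is at least $\gamma L$, where

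$$\gamma=3\kappa^{1/3}=\min_{r>1}\frac{r-r^{-2}}{\ln r}. \tag{9}$$

The second expression follows by setting $r=e^{\ell/3}$. Taking $r=2$ shows that $\gamma<2.53$.

By Riemann approximation, it suffices to treat *staircases*: finite sequences of moves, each raising one coordinate. Put $\mathcal E=\text{cost}-\gamma L$. Suppose that some staircase with $M$ moves and $L=L_0$ has $\mathcal E<0$.

**Step 1: a minimizer exists.** Minimize $\mathcal E$ over staircases with at most $M$ moves and a common growth factor $e^L$, where $0\le L\le L_0$. Null moves are allowed. The cost is unchanged by a common scaling, so we may assume that $XYZ=1$ at the start.

We have $\int dX/Z\ge Le^{-L_0}X(0)/Z(0)$. So $\mathcal E<0$ implies $L>0$ and $X(0)/Z(0)\le\gamma e^{L_0}$. The same bound holds for $Y(0)/X(0)$ and $Z(0)/Y(0)$. Thus the starting point stays in a compact set, and a negative minimum is attained.

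**Step 2: its moves are in cyclic order.** Extend the minimizer periodically by scaling with powers of $e^L$. Delete null moves, and merge consecutive moves of the same coordinate.

If a $Y$-move is directly followed by an $X$-move, exchange them. This preserves $\Delta X/Z$ and strictly lowers $\Delta Y/X$, contradicting minimality. By cyclic symmetry, the moves occur in the order $X,Y,Z,X,Y,Z,\dots$

Let $z_k$ be the value reached by move $k$. Then move $k+1$ costs $(z_{k+1}-z_{k-2})/z_k$. Put $r_k=z_{k+1}/z_k$ and $s_k=1/(r_kr_{k+1})$. Summing over one period,

$$\mathcal E=\sum_k\left(r_k-s_k-\gamma\ln r_k\right).$$

**Step 3: every $s_k$ is at most 1.** All moves are strictly positive, that is, $r_kr_{k+1}r_{k+2}>1$. A slight decrease of one $r_k$ therefore gives another staircase, with smaller $L$. Minimality yields $\partial\mathcal E/\partial r_k\le0$, or

$$r_k+s_{k-1}+s_k\le\gamma<2.53\qquad\text{for all }k .$$

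In particular, $s_k>2.53^{-2}>0.15$ for all $k$.

Suppose that $s_{k+1}>1$. Then $r_k+s_k<2.38$ and $r_{k+1}+s_k<1.53$. The arithmetic-geometric mean (AM-GM) inequality gives the contradiction

$$6=r_k\cdot2r_{k+1}\cdot3s_k\le\left(\frac{r_k+2r_{k+1}+3s_k}{3}\right)^3<\left(\frac{5.44}{3}\right)^3<6 .$$

**Step 4: conclusion.** Put $t_k=\sqrt{r_kr_{k+1}}$, which is at least 1 by Step 3. By AM-GM and (9),

$$\mathcal E=\sum_k\left(\frac{r_k+r_{k+1}}2-t_k^{-2}-\gamma\ln t_k\right)\ge\sum_k\left(t_k-t_k^{-2}-\gamma\ln t_k\right)\ge0 .$$

This contradicts $\mathcal E<0$. □

## B Lower Bound Analysis

Fix $\varepsilon>0$ and $b>\Pi(\varepsilon)$, and use the power-law weights of Section 4.1. We prove two linear inequalities in $\mathcal R$ and $\mathcal C$ for deterministic matrices without ties. By averaging, they also hold for the random matrix in (7).

### B.1 The bound for every $\varepsilon$

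Take $D=0$. Let $P_{zz'}$ be the fraction of rows that rank blue $z'$ above red $z$. Let $Q_{zz'}$ be the fraction of columns that rank red $z$ above blue $z'$.

The field has characteristic two. So for distinct types $\tau,\tau'$, the rows $i,\ i+\tau+\tau'$ and the columns $i+\tau,\ i+\tau'$ form a cycle whose types alternate between $\tau$ and $\tau'$. Averaging (6) over $i$ gives $P_{zz'}+Q_{zz'}\ge\frac12$. With $\sigma=2\varepsilon$, identity (4) gives

$$\frac{\mathcal R-\mathcal R^*}{\sigma}+\sigma(\mathcal C-\mathcal R^*)\ge\sum_{z,z'}\left(\frac{p_z}{\sigma}P_{zz'}+\sigma p_{z'}Q_{zz'}\right)\ge\frac12\sum_{z,z'}\min\left\{\frac{p_z}\sigma,\ \sigma p_{z'}\right\}.$$

For fixed $z$, the last sum over $z'$ is at least

$$\int_2^{K+2}\min\left\{\frac1{\sigma(z+1)^2},\frac{\sigma}{y^2}\right\}dy\ \ge\ \frac2{z+1}-\frac2{\sigma(z+1)^2}-\frac{\sigma}{K+2}.$$

So the previous display is at least $L-O_\varepsilon(1)$. Insert (7), divide by $L$, and let $K\to\infty$. We obtain $\frac12+2\varepsilon(b-1)\ge1$, that is, $b\ge1+1/(4\varepsilon)$. In particular, a common factor $1+\varepsilon$ requires $\varepsilon\ge\frac12$.

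### B.2 The sharp bound

Put $\delta=(\varepsilon/\kappa)^{1/3}$. We may assume that $\delta<\frac14$, since otherwise the claimed bound is trivial.

**From a ranking to functions.** Process the cells in order of decreasing score, spending one unit of time on each. Let $A_i(s)$ be $1/d$ times the red weight of row $i$ that is still unprocessed at time $s$. It decreases linearly while a red cell of that row is processed. Define $B_j(s)$ in the same way from the blue weight of column $j$. The functions

$$w_i=\frac1{A_i+1/(K+1)},\qquad\theta_j=\frac1{B_j+1/(K+1)}$$

are Lipschitz and nondecreasing, and run from $1$ to $K+1$.

For a quantity $F$ depending on a cell $(i,j)$ and on time, define $\langle F\rangle$ as follows. Integrate $F$ over the time spent on that cell, sum over all cells, and divide by $n_0d$. Then $\langle A_i\rangle=\mathcal R$, $\langle B_j\rangle=\mathcal C$ and $\langle1\rangle=2K$.

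While a red-$z$ cell of row $i$ is processed, $p_zw_i/d=(\ln w_i)'$. The analogous identity holds for blue cells and $\theta_j$. Hence

$$\langle1/w_i\rangle\le\mathcal R+2,\qquad\langle1/\theta_j\rangle\le\mathcal C+2,\qquad\langle\mathbf 1_{\rm red}\,p_zw_i\rangle=\langle\mathbf 1_{\rm blue}\,p_z\theta_j\rangle=L .$$

For a pair of such functions, define

$$f_{{\rm red}\,z}(w,\theta)=\min_s\left[\frac1{\varepsilon w(s)}+\frac{p_zw(s)}{\varepsilon}+\frac{\varepsilon}{\kappa\,\theta(s)}\right],\qquad f_{{\rm blue}\,z}(w,\theta)=\min_s\left[\frac1{\varepsilon w(s)}+p_z\theta(s)\right].$$

Combining the four relations cell by cell gives

$$\frac{\mathcal R+2+L}{\varepsilon}+\frac{\varepsilon(\mathcal C+2)}{\kappa}+L\ \ge\ \frac{q}{n_0^2}\sum_{i,j}f_{\tau(i,j)}(w_i,\theta_j). \tag{10}$$

The next lemma shows that the type of a cell is almost independent of the functions of its row and column.

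**Lemma 3.** *Fix $K$ and $\varepsilon$. As $D\to\infty$, uniformly over rankings,*

$$\frac q{n_0^2}\sum_{i,j}f_{\tau(i,j)}(w_i,\theta_j)=\frac1{n_0^2}\sum_{i,j}\sum_{\tau\in\mathbb F_q}f_\tau(w_i,\theta_j)+o(1).$$

*Proof.* We start with the standard character argument of Lindsey's lemma. Let $\psi$ be a nontrivial additive character of $\mathbb F_q$. The matrix $\psi(\tau(i,j))$ is the tensor product of a rank-one matrix of norm $q$ and a Hadamard matrix of order $q^D$. Its operator norm is therefore $n_0q^{-D/2}$. Expanding an indicator in characters gives, for all sets $S$ of rows and $S'$ of columns and every type $\tau$,

$$\Big|\sum_{(i,j)\in S\times S'}\big(q\,\mathbf 1[\tau(i,j)=\tau]-1\big)\Big|\le q^{1-D/2}n_0^2 .$$

The matrices $f_\tau(w_i,\theta_j)$ are bounded in terms of $K$ and $\varepsilon$. It thus suffices to approximate them, to any prescribed mean absolute error, by bounded matrices that are constant on a number of rectangles independent of $D$ and of the ranking.

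Round all $w_i$ and $\theta_j$ down to a fine grid of $H$ values from $1$ to $K+1$. This changes each $f_\tau$ by a uniformly small amount. Each rounded function is described by the $H$ times at which it reaches the grid values. The rounded $f_\tau$ depends only on how the row's times compare with the column's times.

Cut the time axis into at most $2M+1$ pieces. Each piece is a single point, or an open interval containing at most a fraction $1/M$ of all row times. Classify rows and columns by the pieces that contain their times. This gives at most $(2M+1)^H$ classes of each.

The two classes determine all comparisons, unless a row time and a column time lie in the same open interval. That happens for at most a fraction $H^2/M$ of the pairs $(i,j)$. Taking first $H$ and then $M$ large gives the required approximation. □

**Lemma 4.** *For all nondecreasing Lipschitz functions $w,\theta$ running from $1$ to $K+1$,*

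$$\sum_{\tau}f_\tau(w,\theta)\ge\left(\frac2\varepsilon+3-4\delta\right)L .$$

*Proof.* For each type, choose the latest minimizing time. For each colour these times are nondecreasing in $z$, because the decreasing coefficient $p_z$ multiplies a nondecreasing function of time.

Introduce variables $x$ and $y$, both starting at 1. At the time chosen for red $z$, pause $w$ and $\theta$ and raise $x$ linearly from $z$ to $z+1$. Do the same with $y$ for blue $z$. All four variables are now nondecreasing Lipschitz functions from $1$ to $K+1$. Since $\int_z^{z+1}x^{-2}dx=p_z$,

$$\sum_\tau f_\tau=\frac1\varepsilon\int\left(\frac1w+\frac w{x^2}\right)dx+\frac\varepsilon\kappa\int\frac{dx}\theta+\frac1\varepsilon\int\frac{dy}w+\int\frac{\theta}{y^2}\,dy .$$

The ratios $x/w$, $w/x$ and $\theta/y$ equal 1 at both ends. Integration by parts therefore gives

$$\sum_\tau f_\tau=\frac1\varepsilon\int\left(\frac xw+\frac wx\right)\frac{dw}w+\frac\varepsilon\kappa\int\frac{dx}\theta+\frac1\varepsilon\int\frac{dy}w+\int\frac{d\theta}y. \tag{11}$$

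Let $\nu=\int_{\{w>e^\delta x\}}dw/w$. Since $2\cosh\delta\ge2+\delta^2$ and $\varepsilon=\kappa\delta^3$, the first term of (11) is at least $2L/\varepsilon+\nu/(\kappa\delta)$.

Now put

$$X=\max(x,e^{-\delta}w),\qquad Y=\max(y/\varepsilon,\ \delta X),\qquad Z=\max(\theta/\varepsilon,\ \delta X).$$

Each of these grows by the factor $e^L$. Let $J_1=\int dX/Z$, $J_2=\int dY/X$ and $J_3=\int dZ/Y$. Split each integral according to which argument attains the maximum in its numerator. This yields

$$J_1\le\varepsilon\int\frac{dx}\theta+\frac\nu\delta,\qquad J_2\le\frac{e^\delta}\varepsilon\int\frac{dy}w+\delta L,\qquad J_3\le\int\frac{d\theta}y+\delta J_1 .$$

The first bound uses $dX/Z\le dw/(\delta w)$ where $w>e^\delta x$. The third uses $dZ/Y\le dX/X=\delta\,dX/Z$ where $Z=\delta X$.

Substitute these bounds into (11). The terms in $\nu$ cancel. Since $\kappa\le1$ and $1-\delta\le e^{-\delta}\le1$, we get

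$$\sum_\tau f_\tau\ge\frac{2L}\varepsilon+(1-\delta)\left(\frac{J_1}\kappa+J_2+J_3\right)-\delta L .$$

By AM-GM and Lemma 2, the bracket is at least $3L$. □

*Completion of the lower bound.* Combine (10) with Lemmas 3 and 4, and insert (7). Let $D\to\infty$. Then divide by $L$ and let $K\to\infty$. We obtain

$$\frac{2+\varepsilon}{\varepsilon}+\frac{\varepsilon b}{\kappa}+1\ge\frac2\varepsilon+3-4\delta .$$

Thus $b\ge(\kappa/\varepsilon)(1-4\delta)$ for every $b>\Pi(\varepsilon)$. □

## C The Number of Hidden Features

### C.1 The posterior

Indices range over $\{0,\dots,k-1\}$, and index arithmetic is modulo $k$. The genes are the pairs $(a,r)$. There are $k$ *main* TFs $j$ and $k^2$ *link* TFs $(s,j)$.

The $k$ numbers $\omega(t)=\cos\big(2\pi(t+\frac14)/k\big)$ are distinct. Choose $\eta>0$ so that $3k\eta$ is smaller than 1 and smaller than every gap between them. Put

$$W(a,r,j)=4a+4+\omega(j-r)+3\eta\,\big((j-a-1)\bmod k\big).$$

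Define a nonnegative matrix $V$ as follows. For each $j$, row $(a,r)$ has the entry

- $W(a,r,j)$ at the main TF $j$,
- $W(a,r,j)+\eta$ at the link TF $(r,j)$,
- $W(a,r,j)-\eta$ at the link TF $(r-1,j-1)$.

All other entries are zero. So column $(s,j)$ is nonzero only at the genes $(a,s)$ and $(a,s+1)$, and

$$V_{(a,s),(s,j)}<V_{(a,s+1),(s,j)}\quad\text{if }a\ne j, \tag{12}$$

with the reverse inequality if $a=j$.

Let $I$ consist of one edge, drawn with probability proportional to $V$. Then $u=v$ is proportional to $V$. By (4), a matrix attains $\rho^g$ exactly when it respects all strict comparisons within the rows of $V$. The same holds for $\rho^t$ and the columns. In particular, $V$ attains both.

### C.2 Each direction alone

Scaling the features into the unit ball changes no ranking, so we may ignore the norm constraints.

**Gene-wise.** A row of $V$ ranks its nonzero entries first by $\omega(j-r)$, and then by the offset $+\eta$, $0$ or $-\eta$. Give gene $(a,r)$ the features

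$$\left(1,\ \cos\tfrac{2\pi r}k,\ \sin\tfrac{2\pi r}k\right).$$

The score of a TF can then be any affine function of vertex $r$ of a regular $k$-gon.

For the main TF $j$, use $\omega(j-r)$. For the link TF $(s,j)$, use a function equal to $\omega(j-s)+\eta$ at vertex $s$, equal to $\omega(j-s)-\eta$ at vertex $s+1$, and below $-2$ at all other vertices. Such a function exists because vertices $s$ and $s+1$ span an edge of the polygon. These scores respect every row of $V$.

**TF-wise.** Give gene $(a,r)$ the features

$$\left(a,\ \cos\tfrac{2\pi r}k,\ \sin\tfrac{2\pi r}k,\ (-1)^r,\ (-1)^ra,\ (-1)^ra^2\right).$$

The main column $j$ is ordered by $4a+\omega(j-r)$, which is linear in these features. The link column $(s,j)$ puts the genes with $r\in\{s,s+1\}$ first, orders them by $a$, and then applies (12). For large $C$, this order is given by the linear score

$$C^2\cos\frac{2\pi(r-s-\frac12)}k+Ca-(-1)^{r-s}\left((a-j)^2-\tfrac12\right),$$

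where $a-j$ is the ordinary integer difference.

### C.3 Both directions

Suppose that $G$ attains both optima. For $j\ne a$, a row comparison, then (12), and then another row comparison give

$$G_{(a,r),j}<G_{(a,r),(r,j)}<G_{(a,r+1),(r,j)}<G_{(a,r+1),j+1} .$$

Define the $k\times k$ matrix

$$M_{aj}=\sum_r\left(G_{(a,r),j+1}-G_{(a,r),j}\right).$$

It is obtained from $G$ by linear combinations of rows and of columns, so $\operatorname{rank}M\le\operatorname{rank}G$. Its rows sum to zero. Summing the chain above over $r$ shows that $M_{aj}>0$ for $j\ne a$.

Let $Mz=0$, and let $z_a$ be a largest coordinate of $z$. Then $\sum_{j\ne a}M_{aj}(z_j-z_a)=0$, which forces $z$ to be constant. Hence $\operatorname{rank}M=k-1$, and Theorem 3 follows. □

## D Parameter Selection

**Selection of $\ell$ for small $\varepsilon$.** Since $\mu(\ell)=\mathbb Ee^{-\ell U}$, the function $\ln(e^\ell\mu^3)$ is strictly convex. Its derivative is

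$$1+\frac3{e^\ell-1}-\frac3\ell ,$$

which is negative at $\ell=2.1$ and positive at $\ell=2.2$. The minimizer is $\ell_*\approx2.149$.

The function $e^\ell\mu^2=\big(\sinh(\ell/2)/(\ell/2)\big)^2$ is increasing and is below $1.48$ at $\ell=2.2$. Proposition 1 with $\ell=\ell_*$ therefore gives $\Pi(\varepsilon)\le\kappa/\varepsilon+\frac32$ for every $\varepsilon>0$.

**Selection of $\ell$ for a common factor.** For $\ell=1$ we have $e^\ell\mu^2<1.0862$ and $e^\ell\mu^3<0.6866$. With $\varepsilon=0.873$, Proposition 1 gives $b<1.873$. Both expected scores are then within a factor $1.873$ of their optima, which completes the proof of Theorem 2. □
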